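# THE INFORMATION CONTENT OF A BOOTSTRAP SAMPLE WITHOUT LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bootstrap sample of size $n$ contains about $.632n$ distinct units, and this number is commonly taken as its information content. We ask what the sample is worth when only its values are seen, so that a repeated unit cannot be told from a tie between different units. Suppose the atoms of the population have mass at most $n^{-\gamma}$. For every $\gamma>0$ other than $1$ and the numbers $1+1/(2r)$, $r=1,2,\dots$, we find the exact asymptotic minimax risk for estimating the distribution function under bounded sup-norm loss. The usual and the sequential bootstrap samples are worth $.632n$ independent observations if $\gamma>3/2$, and $n/2$ if $\gamma<1$. In between, the fraction descends an infinite staircase $.540,\ .528,\ .525,\dots$, given by a $q$-series, towards $.523$. This is a case of a theorem for data-independent duplication mechanisms whose multiplicities follow a law with an exponential moment. The optimal estimator uses $\gamma$ but no knowledge of the mechanism. We also show that, uniformly over these populations, no procedure can convert a bootstrap sample into more than $n^{\max(\gamma,1)/2+o(1)}$ nearly independent observations.

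*Keywords and phrases:* bootstrap, sequential resampling, information content, labels, duplicated data, effective sample size, asymptotic minimaxity, Barankin bound

*AMS subject classification:* Primary 62G09; Secondary 62C20, 62D05

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$, and draw $n$ of the labels $1,\dots,n$ at random with replacement. If label $i$ is drawn $W_i$ times, the bootstrap sample of Efron (1979) holds $W_i$ copies of $X_i$. How much does this sample tell us about $F$?

Take the mean as a first example, and let $\sigma^2$ be the variance of $F$. The average of all $n$ draws has variance
$$\frac{2n-1}{n^2}\,\sigma^2\simeq\frac{\sigma^2}{.5\,n}. \tag{1.1}$$
The average over the $s$ distinct units has variance
$$\sigma^2E(1/s)\simeq\frac{\sigma^2}{(1-e^{-1})n}\simeq\frac{\sigma^2}{.632\,n}. \tag{1.2}$$
The last denominator in (1.1) is the effective sample size of Kish (1965). The improvement (1.2) goes back to Basu (1958) and Raj and Khamis (1958), and rests on the sufficiency of the distinct units (Pathak (1964)). Rao, Pathak and Koltchinskii (1997) accordingly identify the information content of a bootstrap sample with its distinct units. Their sequential bootstrap holds it fixed by drawing until about $.632n$ of them have appeared.

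The sufficiency argument uses the labels. If $F$ is continuous, the values serve as labels. Otherwise a value seen twice may be one unit drawn twice or two units that happen to agree. This ambiguity faces anyone who receives duplicated records without identifiers. Inference without labels is an old subject in survey sampling (Hartley and Rao (1968)), and in DNA sequencing artificial labels are attached to molecules to remove the same ambiguity (Kivioja et al. (2012)).

Suppose the jumps of $F$ are at most $n^{-\gamma}$. Say that the unlabelled sample has *information content* $I$ if the minimax risk for estimating $F$ in the sup norm is asymptotically that of $In$ independent observations. We prove that, for both the usual and the sequential bootstrap, $I$ takes the following values.

| Range of $\gamma$ | $I$ |
|---|---|
| $\gamma>3/2$ | $.632$ |
| $5/4<\gamma<3/2$ | $.540$ |
| $7/6<\gamma<5/4$ | $.528$ |
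| $9/8<\gamma<7/6$ | $.525$ |
| $\vdots$ | $\vdots$ |
| limit as $\gamma\downarrow1$ | $.523$ |
| $0<\gamma<1$ | $.500$ |

Thus (1.1) and (1.2) are the two ends of an infinite staircase. Most of the gain in (1.2) is lost as soon as $\gamma<3/2$, even when only a vanishing fraction of the units are tied. The values at the boundary exponents are not determined here.

Later work on distinct units has treated the second-order correctness of the sequential scheme (Babu, Pathak and Rao (1999)), the distribution of $s$ (Mendelson et al. (2016)), and the effect of its fluctuations on geometric statistics (Su (2026)). We know of no earlier determination of the information content in the intermediate range.

Our lower bound uses priors with matched moments, a device familiar from the estimation of functionals on large alphabets; see Wu and Yang (2016) and the duality theory of Polyanskiy and Wu (2019). Those results give risks up to constant factors. Here the rate is always $n^{-1/2}$, and the whole question is the constant. It turns out to have the form of the bound of Barankin (1949) for unbiased estimators, although we impose no unbiasedness.

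Section 2 introduces the estimator. Section 3 proves the minimax theorem for general multiplicities. Section 4 evaluates the constants for the bootstrap and shows that its duplicates cannot in general be removed.

## 2. A REWEIGHTING APPROACH

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a standard Borel space. Let $W=(W_1,\dots,W_n)$ be nonnegative integers, independent of the $X_i$, whose law does not depend on $P$. We observe only the set $\mathcal D=\{X_i:W_i>0\}$ and the counts
$$Y(x)=\sum_{i:X_i=x}W_i,\qquad x\in\mathcal D. \tag{2.1}$$
Put $n_w=\#\{i:W_i=w\}$. We assume the following throughout.

**Condition (A).** There are a law $\mu$ on $\{0,1,\dots\}$, having an exponential moment and $\alpha:=1-\mu(0)>0$, and a constant $a>0$, such that with probability tending to one
$$\max_iW_i\le\log^an,\qquad \sum_w\big(\sqrt{n_w}-\sqrt{n\mu(w)}\big)^2\le\log^an. \tag{2.2}$$

Both bootstraps satisfy (A) with a Poisson law $\mu$ (Lemma 4.1). We write $\mu^{*m}$ for the $m$-fold convolution and $\langle g,\mu\rangle=\sum_w g(w)\mu(w)$.

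We begin with a heuristic. Give each observed value $x$ a weight $g(Y(x))$. A value shared by $m$ units has a count with law close to $\mu^{*m}$, and it ought to receive weight $m$ on average. If the atoms of $P$ are at most $n^{-\gamma}$, $\gamma>1$, there can be about $nL^{m-1}$ such values, where
$$L:=n^{1-\gamma}.$$
A systematic error in their weight matters when this number exceeds $\sqrt n$. That happens exactly for $m\le r$ if
$$1+\frac1{2r}<\gamma<1+\frac1{2r-2}, \tag{2.3}$$
the upper limit being infinite for $r=1$. The variance, on the other hand, comes almost entirely from untied units. This suggests the constant
$$V_r:=\inf\big\{\langle g^2,\mu\rangle:\ g(0)=0,\ \ \langle g,\mu^{*m}\rangle=m\ \text{ for }1\le m\le r\big\}, \tag{2.4}$$
where $g$ has finite support. Keeping all duplicates corresponds to $g(w)=w/\langle w,\mu\rangle$ and to the constant
$$V_*:=\langle w^2,\mu\rangle/\langle w,\mu\rangle^2. \tag{2.5}$$

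**Lemma 2.1.** The restrictions of $\mu^{*1},\dots,\mu^{*r}$ to $\{1,2,\dots\}$ are linearly independent. Moreover,
$$\frac1{V_r}=\inf\Big\{J(h):\sum_{m=1}^rmh_m=1\Big\},\qquad J(h):=\sum_{w\ge1}\frac{\big(\sum_mh_m\mu^{*m}(w)\big)^2}{\mu(w)}, \tag{2.6}$$
where $0/0=0$ and $t/0=\infty$ for $t>0$. The infimum (2.4) is unchanged if we admit all $g$ for which its sums converge absolutely.

**Proof:** A linear dependence would make a nonconstant polynomial in the generating function of $\mu$ constant, which is impossible.

Let $v(z)$ be the infimum (2.4) with right-hand sides $z_1,\dots,z_r$ in place of $1,\dots,r$. By the independence, $v$ is finite on $R^r$. It is convex, hence continuous, and the last assertion follows by truncating $g$. Maximizing over each $g(w)$ separately gives $\sup_z\{2h\cdot z-v(z)\}=J(h)$. Convex duality then gives $v(z)=\sup_h\{2h\cdot z-J(h)\}$. Optimizing over the scale of $h$ yields (2.6). ∎

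In particular,
$$1/\alpha=V_1\le V_2\le\dots\le V_*.$$

The optimal weights depend on $\mu$, which may be unknown. We shall calibrate them on the observed counts instead. Let $K=\lceil\log n\rceil$. For a law $\nu$ on $\{1,2,\dots\}$, let $g[\nu]$ be the function vanishing outside $\{1,\dots,K\}$ that minimizes
$$\sum_{w\le K}\big(\nu(w)+K^{-1}\big)g(w)^2\quad\text{subject to}\quad\langle g,\nu^{*m}\rangle=m,\quad1\le m\le r. \tag{2.7}$$
If the constraints cannot be met, use unit weights. Let $\hat\nu$ be the empirical distribution of the counts $Y(x)$, $x\in\mathcal D$. Our estimator is the signed measure of total mass one
$$\hat P_r:=\frac1{|\mathcal D|}\sum_{x\in\mathcal D}\hat g(Y(x))\,\delta_x,\qquad\hat g:=g[\hat\nu]. \tag{2.8}$$
Ties can distort $\hat\nu$ by an amount of order $L$, far more than $n^{-1/2}$ when $r\ge2$. We shall see that the constraints in (2.7) cancel this distortion to the required order.

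## 3. MATHEMATICAL JUSTIFICATION: THE MINIMAX RISK FOR GENERAL MULTIPLICITIES

Let $\mathcal F$ be a countable class of measurable functions into $[0,1]$, containing the constant $1$, whose level sets $\{f>t\}$ form a Vapnik–Chervonenkis (VC) class. Examples are finite families and the indicators of half-lines or orthants with rational vertices, with $1$ adjoined. Put $\mathcal F_2=\{ff':f,f'\in\mathcal F\}$ and $\|\tau\|_{\mathcal F}=\sup_{f\in\mathcal F}|\tau(f)|$.

Fix a nonatomic law $P_0$, and let $G$ be a $P_0$-Brownian bridge. Fix $\rho_n\to0$ with $\sqrt n\rho_n\to\infty$, and set
$$\mathcal P_n:=\big\{P:\ \sup_xP\{x\}\le n^{-\gamma},\ \|P-P_0\|_{\mathcal F_2}\le\rho_n\big\}.$$
For a bounded, continuous, nondecreasing loss $\ell\ge0$, define
$$R_n:=\inf_{\tilde P}\sup_{P\in\mathcal P_n}E\,\ell\big(\sqrt n\,\|\tilde P-P\|_{\mathcal F}\big). \tag{3.1}$$
The infimum is over all estimators based on (2.1). They may be randomized and may use the law of $W$.

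We write $\tilde O(a_n)$ for a quantity bounded by $a_n$ times a fixed power of $\log n$, and $\tilde O_p(a_n)$ if such a bound holds with probability tending to one. For discrete laws, $H^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$.

The classes $\mathcal F$ and $\mathcal F_2$ have finite uniform entropy integrals, so the next lemma is standard (van der Vaart and Wellner (1996), Section 2.6, Corollary 2.2.8 and Theorem 2.11.1).

**Lemma 3.1.** Let the $\xi_j$ be independent with laws $P_j$, let the $a_j$ be constants, and put $Z=\sum_ja_j(\delta_{\xi_j}-P_j)$.

(i) $E\|Z\|_{\mathcal F_2}\le C(\sum a_j^2)^{1/2}$.

(ii) Suppose that for each $n$ all $P_j$ equal one member of $\mathcal P_n$, that $\max|a_j|\to0$, and that $\sum a_j^2\to v$. Then $Z$ converges weakly to $\sqrt v\,G$ in $\ell^\infty(\mathcal F)$.

We also use two inequalities for a function $Z$ of independent variables (Boucheron, Lugosi and Massart (2013), Theorems 3.1 and 15.5). If $Z^{(i)}$ results from replacing the $i$th variable by an independent copy, and $E'$ integrates over the copies, then for $p\ge2$
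$$\operatorname{Var}Z\le\sum_iE(Z-Z^{(i)})_+^2,\qquad\|Z-EZ\|_p^2\le C_p\Big\|\sum_iE'(Z-Z^{(i)})^2\Big\|_{p/2}. \tag{3.2}$$

The next lemma describes the effect of ties. Let $W$ be nonrandom and satisfy (2.2). Number the units so that $W_1,\dots,W_s$ are the positive multiplicities, and let $\nu_n$ be their empirical distribution. For $g$ with $g(0)=0$, put
$$\Delta_g:=\sum_{x\in\mathcal D}g(Y(x))\delta_x-\sum_{i\le s}g(W_i)\delta_{X_i},\qquad d_m(g):=\langle g,\nu_n^{*m}\rangle-m\langle g,\nu_n\rangle.$$

**Lemma 3.2.** Let $\gamma>1$. For $m\ge2$ define
$$\tau_m=\sum_x\binom smP\{x\}^m(1-P\{x\})^{s-m}\delta_x,$$
a measure of total mass $t_m\le sL^{m-1}/m!$. There is $\eta>0$ such that, with probability tending to one uniformly in $P\in\mathcal P_n$,
$$\Big\|\Delta_g-\sum_{m\ge2}d_m(g)\tau_m\Big\|_{\mathcal F}\le n^{1/2-\eta} \tag{3.3}$$
holds simultaneously for the indicators $g$ of $\{1\},\dots,\{K\}$ and $\{1,2,\dots\}$.

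**Proof:** Given that $m$ of the $s$ units fall on an atom, they form a uniformly random $m$-subset. Sampling $m$ units with and without replacement differ by at most $m^2/s$ in total variation. Hence $E\Delta_g$ differs from $\sum_m d_m(g)\tau_m$ by a measure of total variation $O(\sum_m m^2t_m/s)=O(L)$.

Removing a unit changes $\Delta_g$ by a point mass of size at most $3$, and does not change it if the unit is untied. The number of tied units is at most twice the number of $i\le s$ with $X_i\in\{X_1,\dots,X_{i-1}\}$. The latter is stochastically smaller than a binomial $(s,L)$ variable. A fresh copy of a unit is tied with probability at most $L$. Thus (3.2) gives, for every fixed $p$ and every $|f|\le1$,
$$\|\Delta_g(f)-E\Delta_g(f)\|_p\le C_p(1+nL)^{1/2}=O(n^{1/2-2\eta}), \tag{3.4}$$
where $\eta=\min(\gamma-1,1)/4$.

Outside the atoms heavier than $n^{-3}$, the expected total variation of $\Delta_g$ is $O(s^2n^{-3})$. There are at most $n^3$ heavier atoms, and by Sauer's lemma the level sets have only polynomially many traces on them. Apply (3.4), with $p$ large, and a union bound to these traces. The identity $f=\int_0^11\{f>t\}\,dt$ then gives (3.3). ∎

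The remaining lemmas serve the lower bound. Let
$$Q_\lambda:=\sum_{m\ge0}e^{-\lambda}\frac{\lambda^m}{m!}\mu^{*m}.$$

**Lemma 3.3.** Suppose $P$ consists of $k$ atoms of each of a fixed number of types, those of type $l$ having mass $\lambda_l/n$. Here $k$ and $\lambda_l$ may depend on $n$, but $\lambda_l\le\Lambda$ for a constant $\Lambda$. Let $y_l(w)$ be the number of atoms of type $l$ with count $w\ge0$, and put $\bar y_l(w)=kQ_{\lambda_l}(w)$. Then the largest count is $\tilde O_p(1)$, and
$$\sum_{l,w}\big(\sqrt{y_l(w)}-\sqrt{\bar y_l(w)}\big)^2=\tilde O_p(1). \tag{3.5}$$

**Proof:** Condition on a $W$ satisfying (2.2). We use the known fact that the binomial $(t,p)$ probabilities are at most $(1-p)^{-1}$ times the Poisson $(tp)$ probabilities. Indeed, the logarithm of their ratio at $j$ is
$$\sum_{i<j}\log\frac{1-i/t}{1-p}+t\log(1-p)+tp.$$
The sum is at most $-\log(1-p)+t\int_0^p\log\frac{1-x}{1-p}\,dx$, and the integral term cancels the last two terms. It follows that $H^2\le2p$ for these two laws.

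The count of an atom of mass $p=\lambda_l/n$ is $\sum_wwB_w$, with independent binomial $(n_w,p)$ variables $B_w$. Replace them first by Poisson $(n_wp)$ variables and then by Poisson $(n\mu(w)p)$ variables. The resulting law is $Q_{\lambda_l}$. For Poisson laws with means $t,t'$ we have $H^2\le(\sqrt t-\sqrt{t'})^2$. By subadditivity and (2.2), the two replacements cost $\tilde O(p)$ in $H^2$. Since $kp\le1$, (3.5) holds with $Ey_l(w)$ in place of $y_l(w)$.

Now fix $y=y_l(w)$. Resampling one $X_i$ lowers $y$ by at most $2$. It can do so only if $W_i>0$ and the old or the new position is an atom counted by $y$. By (3.2), $\operatorname{Var}y\le4(w+\Lambda)Ey$. Therefore
$$E(\sqrt y-\sqrt{Ey})^2\le\min\{4(w+\Lambda),\,2Ey\}.$$
Use the first bound for $w\le\log^{a+2}n$ and the second for larger $w$. A larger count needs at least $j=\lceil\log^2n\rceil$ units on one atom, and the expected number of such atoms is at most $n\Lambda^{j-1}/j!\to0$. Markov's inequality completes the proof. ∎

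The next lemma says that shuffling nearly identical distributions hides all but their average. General bounds of this kind, also proved with elementary symmetric polynomials, are due to Han and Niles-Weed (2024).

**Lemma 3.4.** Let $P_0(u)=0$ and $\max_j|b_j|\,\|u\|_\infty\le\varepsilon\le1/10$. Take $t$ independent points with $P_0$-densities $1+b_ju$ and list them in random order. The law of the list is within $C\varepsilon^2$ in total variation of that of $t$ independent points with density $1+\bar bu$, where $\bar b=t^{-1}\sum b_j$.

**Proof:** Put $c_j=b_j-\bar b$ and $v=u/(1+\bar bu)$. Under the second law the variables $v(\xi_j)$ are i.i.d. with mean zero. With $e_i$ the elementary symmetric polynomials, the likelihood ratio is
$$\sum_{i=0}^t\binom ti^{-1}e_i(c)\,e_i\big(v(\xi_1),\dots,v(\xi_t)\big).$$
Its terms are orthogonal and $e_1(c)=0$. The $\chi^2$ divergence is therefore at most $\sum_{i\ge2}e_i(c)^2\|v\|_\infty^{2i}/\binom ti$.

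Since $\sum c_j=0$, we have $|\prod_j(1+c_jz)|^2\le\exp(|z|^2\sum c_j^2)$. Cauchy's estimate gives $e_i(c)^2\le(e\sum c_j^2/i)^i$. As $\binom ti\ge(t/i)^i$, the divergence is at most $\sum_{i\ge2}(4\varepsilon^2)^i$. ∎

**Lemma 3.5.** The Fisher information $\mathcal I(\lambda)$ of the family $Q_\lambda$ satisfies $\lambda\mathcal I(\lambda)\to1/V_*$ as $\lambda\to\infty$.

**Proof:** Let $S=\omega_1+\dots+\omega_M$, where $M$ is Poisson $(\lambda)$ and the $\omega_j$ are independent with law $\mu$. Then $\lambda\mathcal I(\lambda)=E\{E(M-\lambda\mid S)^2\}/\lambda$. Write
$$M-\lambda=\kappa(S-ES)+R,\qquad\kappa=E\omega/E\omega^2.$$
The first term has variance $\lambda/V_*$. It remains to show that $E(R\mid S)/\sqrt\lambda\to0$ in $L_2$.

After rescaling, we may suppose that the support of $\mu$ has greatest common divisor one. Then $|Ee^{itS}|\le e^{-c_0\lambda t^2}$ on $[-\pi,\pi]$ for some $c_0>0$. Also
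$$E(Re^{itS})=\lambda\,E\{(1-\kappa\omega)(e^{it\omega}-1)\}\,Ee^{itS},$$
and the middle factor is $O(t^2)$ by the choice of $\kappa$. Fourier inversion gives $\sup_w|E(R;S=w)|=O(\lambda^{-1/2})$. Hence, for fixed $A$,
$$E\{|E(R\mid S)|;\ |S-ES|\le A\sqrt\lambda\}=O(1).$$
This gives convergence in probability. Since $ER^4=O(\lambda^2)$, convergence in $L_2$ follows. ∎

We can now prove the main result.

**Theorem 3.1.** Assume (A).

(i) If $\gamma$ satisfies (2.3), then $R_n\to E\,\ell(\sqrt{V_r}\,\|G\|_{\mathcal F})$. The limit is attained by $\hat P_r$.

(ii) If $0<\gamma<1$, then $R_n\to E\,\ell(\sqrt{V_*}\,\|G\|_{\mathcal F})$. The limit is attained by the empirical measure of the resample.

**Proof of the upper bounds:** Since $\ell$ is bounded, it suffices to consider arbitrary sequences of laws $P\in\mathcal P_n$ and of nonrandom $W$ satisfying (2.2). For (ii), (2.2) gives $n\sum W_i^2/(\sum W_i)^2\to V_*$, and Lemma 3.1(ii) applies.

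For (i), note that $s/n\to\alpha$ and $\nu_n\to\nu$, where $\nu$ is $\mu$ conditioned to be positive. We work on the event (3.3).

*Step 1: the observed counts.* Put $t_1=s-\sum_{m\ge2}mt_m$ and $c_m=t_m/\sum_jt_j$. For large $n$,
$$c_1=1-O(L),\qquad c_m\le2L^{m-1}/m!. \tag{3.6}$$
Taking $f=1$ in (3.3) shows that $|\mathcal D|=\sum_mt_m+o(\sqrt n)\sim s$, and that $|\mathcal D|\hat\nu(w)=\sum_mt_m\nu_n^{*m}(w)+o(\sqrt n)$ uniformly in $w\le K$. Thus
$$\max_{w\le K}|\hat\nu(w)-\tilde\nu(w)|=O(n^{-1/2}),\qquad\tilde\nu:=\sum_{m\ge1}c_m\nu_n^{*m}. \tag{3.7}$$

*Step 2: the weights.* For a law $\nu'$, put $\mathbf v(w)=(\nu'^{*m}(w))_{m\le r}$. The solution of (2.7) is
$$g[\nu'](w)=\frac{\mathbf v(w)^{T}\Gamma^{-1}(1,\dots,r)^{T}}{\nu'(w)+K^{-1}},\qquad\Gamma=\sum_{w\le K}\frac{\mathbf v(w)\mathbf v(w)^{T}}{\nu'(w)+K^{-1}}.$$
It involves only $\nu'(1),\dots,\nu'(K)$. By Lemma 2.1, the first $r$ convolution powers of $\nu$ are linearly independent on some fixed finite set. Hence $\Gamma^{-1}$ stays bounded for $\nu'=\nu_n$ and $\nu'=\hat\nu$. With $g_n=g[\nu_n]$, the formula and (3.6)–(3.7) give
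$$\|\hat g\|_\infty+\|g_n\|_\infty=\tilde O(1),\qquad\|\hat g-g_n\|_\infty=\tilde O(L+n^{-1/2}). \tag{3.8}$$

Let $g$ be admissible in (2.4). Since $\mu^{*m}$ is the binomial $(m,\alpha)$ mixture of the $\nu^{*j}$, induction gives $\langle\alpha g,\nu^{*m}\rangle=m$ for $m\le r$. Also $\langle(\alpha g)^2,\nu\rangle=\alpha\langle g^2,\mu\rangle$. A correction of size $o(1)$ on a fixed finite set makes $\alpha g$ admissible in (2.7) for $\nu_n$, and its penalty term tends to zero. Therefore
$$\limsup_n\langle g_n^2,\nu_n\rangle\le\alpha V_r. \tag{3.9}$$

*Step 3: the bias.* Write $d_j=d_j(\hat g)$, so that $d_1=0$ and $|d_j|\le(j+1)\|\hat g\|_\infty$. Let $M_1,M_2,\dots$ be independent with law $(c_m)$. For $2\le m\le r$, with expectations over the $M_i$ only,
$$E\,d_{M_1+\dots+M_m}-m\,E\,d_{M_1}=\langle\hat g,\tilde\nu^{*m}\rangle-m\langle\hat g,\tilde\nu\rangle=\tilde O(n^{-1/2}). \tag{3.10}$$
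The last equality follows from (3.7) and (3.8), because the same expression with $\hat\nu$ vanishes.

The sum $M_1+\dots+M_m$ equals $m$ with probability $c_1^m$. By (3.6), it equals $j>m$ with probability at most $2^mm^jL^{j-m}/j!$. Put $z_j=L^{j-1}|d_j|$ and $z=\max_{j\le r}z_j$. Multiplying (3.10) by $L^{m-1}$ gives
$$c_1^mz_m\le C\sum_{m<j\le r}z_j+CLz+\tilde O(L^r+Ln^{-1/2}).$$
Downward induction from $m=r$ yields $z\le C'Lz+\tilde O(L^r+Ln^{-1/2})$. As $L\to0$, the term $C'Lz$ can be absorbed on the left. (For $r=1$, simply $z=0$.) Consequently, by the first inequality in (2.3),
$$\sum_{m\ge2}|d_m|t_m=\tilde O(nL^r+L\sqrt n)=o(\sqrt n).$$
Since (3.3) concerns a linear function of $g$, we conclude that $\|\Delta_{\hat g}\|_{\mathcal F}=o(\sqrt n)$.

*Step 4: the limit.* We have
$$|\mathcal D|(\hat P_r-P)=\sum_{i\le s}\hat g(W_i)(\delta_{X_i}-P)+\Delta_{\hat g}-\Delta_{\hat g}(1)P.$$
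Replacing $\hat g$ by $g_n$ in the sum costs $o_p(\sqrt n)$. This follows from (3.8) and Lemma 3.1(i), applied to each of the $K$ groups $\{i:W_i=w\}$. The nonrandom coefficients $a_i=\sqrt n\,g_n(W_i)/s$ tend to zero uniformly, and $\limsup\sum a_i^2\le V_r$ by (3.9). Lemma 3.1(ii), applied along subsequences, gives the upper bound.

**Proof of the lower bounds:** We first give a construction common to (i) and (ii).

Take atoms of finitely many types as in Lemma 3.3. Take numbers $b_l$ with $|b|:=\max_l|b_l|=O(n^{-\eta})$ for some $\eta>0$. Given a bounded $u$ with $P_0(u)=0$, place the atoms independently, those of type $l$ with $P_0$-density $1+b_lu$. This defines a prior for $P$. The locations are almost surely distinct and are independent of the counts.

Let $\mathcal W$ be either $\{1,2,\dots\}$ or $\{0,1,\dots\}$. Give the statistician the table $(y_l(w))$ and, for each $w\in\mathcal W$, the unordered locations of the atoms with count $w$. These data include (2.1). For vectors $z$ indexed by the types, put
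$$\varphi(z)=\sum_lb_lz_l^2\Big/\Big(\sum_lz_l^2\Big)^{1/2},\qquad\varphi(0)=0. \tag{3.11}$$
Differentiation shows that $\varphi$ is Lipschitz with constant $3|b|$. Write $\sqrt{\mathbf y(w)}$ and $\sqrt{\bar{\mathbf y}(w)}$ for the vectors of square roots of the entries $y_l(w)$ and $\bar y_l(w)$. Suppose the following hold.

(a) For each $u$, we have $P\in\mathcal P_n$ with probability tending to one, and $\|\sqrt n(P-P^\circ)-uP_0\|_{\mathcal F}\to0$ in probability. Here $P^\circ$ is a measure computed from the given data without knowledge of $u$.

(b) For some constant $I$, $\ \limsup_n\sum_{w\in\mathcal W}\varphi(\sqrt{\bar{\mathbf y}(w)})^2<I$.

We claim that then
$$\liminf_nR_n\ge E\,\ell(I^{-1/2}\|G\|_{\mathcal F}). \tag{3.12}$$

Let $y(w)=\sum_ly_l(w)$, and let $\bar b_w$ be the average of the $b_l$ over the atoms with count $w$. There are $\tilde O_p(1)$ nonempty count classes. By Lemma 3.4, at a cost $o(1)$ in total variation we may replace each class by $y(w)$ independent points with density $1+\bar b_wu$.

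Now $y(w)\bar b_w^2=\varphi(\sqrt{\mathbf y(w)})^2$. By (3.5) and the Lipschitz property,
$$\Big(\sum_{w\in\mathcal W}y(w)\bar b_w^2\Big)^{1/2}\le\Big(\sum_{w\in\mathcal W}\varphi(\sqrt{\bar{\mathbf y}(w)})^2\Big)^{1/2}+\tilde O_p(|b|).$$
By (b), the left side is below $\sqrt I$ with probability tending to one. On that event supply $n$ further points, with a common coefficient chosen to bring the sum of squared coefficients up to $I$.

The law of the table does not depend on $u$. Given the table, we now have independent points $\xi_j$ with densities $1+a_ju$, where $\max|a_j|\to0$ and $\sum a_j^2=I$. The log likelihood ratio with respect to $u=0$ is
$$\sum_ja_ju(\xi_j)-\tfrac12I\,P_0(u^2)+o_p(1).$$
The experiment is therefore locally asymptotically normal with information $I\,P_0(u^2)$.

Let $\mathcal F'\subset\mathcal F$ be finite, and let $u$ range over the span of its centered members. The Hájek–Le Cam minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) gives, for any statistics $Z_n$,
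$$\sup_{U\text{ finite}}\liminf_n\max_{u\in U}E_u\,\ell(\|Z_n-uP_0\|_{\mathcal F'})\ge E\,\ell(I^{-1/2}\|G\|_{\mathcal F'}).$$
Take $Z_n=\sqrt n(\tilde P-P^\circ)$. By (a) and the uniform continuity of $\ell$, each expectation on the left is at most the maximum risk of $\tilde P$ over $\mathcal P_n$, plus $o(1)$. Letting $\mathcal F'$ increase to $\mathcal F$ proves (3.12).

*Case (i).* Fix $h\in R^r$ with $\sum mh_m=1$ and $J(h)<\infty$, and put $h_m=0$ for $m>r$. Use $2r$ types, with
$$k=\lceil n^\gamma\rceil,\qquad\lambda_l=l\lambda_1,\qquad k\sum_l\lambda_l=n.$$
Then $\lambda_1\asymp L$, and all atoms have mass at most $n^{-\gamma}$. Take $\mathcal W=\{1,2,\dots\}$ and $P^\circ=P_0$. Define
$$T_m=k\sum_le^{-\lambda_l}\frac{\lambda_l^m}{m!},\qquad B_m=k\sum_lb_le^{-\lambda_l}\frac{\lambda_l^m}{m!},$$
and choose the $b_l$ so that
$$B_m=\sqrt n\,h_m,\qquad1\le m\le2r.$$
This is a linear system for the numbers $b_le^{-\lambda_l}$ with the fixed invertible matrix $(l^m)$. Its solution satisfies
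$$|b|=O(n^{-1/2}L^{1-r}),$$
which is a negative power of $n$ by the second inequality in (2.3). We also have $T_1\sim n$, $|B_m|\le|b|T_m$, and $\sum_{m>2r}mT_m=O(nL^{2r})$.

The prior mean of $P-P_0$ is $uP_0$ multiplied by
$$\frac kn\sum_l\lambda_lb_l=\frac1n\sum_mmB_m=n^{-1/2}+O(|b|L^{2r})\sim n^{-1/2}.$$
By Lemma 3.1(i), $\|P-EP\|_{\mathcal F_2}=O_p(\sqrt{L/n})$. This proves (a).

For (b), split numerator and denominator below at $m=2r$, and use $(x+x')^2/(t+t')\le x^2/t+x'^2/t'$. We obtain
$$\sum_{w\ge1}\varphi(\sqrt{\bar{\mathbf y}(w)})^2=\sum_{w\ge1}\frac{\big(\sum_mB_m\mu^{*m}(w)\big)^2}{\sum_mT_m\mu^{*m}(w)}\le\frac n{T_1}J(h)+|b|^2\sum_{m>2r}T_m.$$
The last term is $O(L^2)$. Thus (3.12) holds for every $I>J(h)$, and Lemma 2.1 gives the lower bound in (i).

*Case (ii).* Fix $\lambda>0$. Put $k=\lceil n/(2\lambda)\rceil$, $\lambda'=n/(2k)$ and $\delta=n^{-1/4}$. Use two types, with
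$$\lambda_\pm=\lambda'(1\pm\delta),\qquad b_\pm=\pm\delta.$$
The atoms are eventually lighter than $n^{-\gamma}$. Take $\mathcal W=\{0,1,\dots\}$, and let $P^\circ$ be uniform on the $2k$ locations.

The prior mean of $P^\circ$ is $P_0$, and that of $P-P^\circ$ is $\delta^2uP_0$. By Lemma 3.1(i), their fluctuations are $O_p(n^{-1/2})$ and $O_p(\delta n^{-1/2})$. Hence (a) holds. The sum in (b) is
$$k\delta^2\sum_w\frac{(Q_{\lambda_+}(w)-Q_{\lambda_-}(w))^2}{Q_{\lambda_+}(w)+Q_{\lambda_-}(w)}\le2k\delta^2H^2(Q_{\lambda_+},Q_{\lambda_-})\le\lambda'\sup_{[\lambda_-,\lambda_+]}\mathcal I,$$
because $H^2\le\frac14(\lambda_+-\lambda_-)^2\sup\mathcal I$. By Lemma 3.5, any $I>1/V_*$ satisfies (b) once $\lambda$ is large. This completes the proof of Theorem 3.1. ∎

On the real line the neighbourhood of $P_0$ can be dropped. This gives a version, for duplicated data, of the minimax theorem of Dvoretzky, Kiefer and Wolfowitz (1956).

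*Corollary 3.1.1:* Assume (A). Let $V=V_r$ if $\gamma$ satisfies (2.3), and $V=V_*$ if $0<\gamma<1$. With $F$ ranging over all distribution functions whose jumps are at most $n^{-\gamma}$,
$$\inf_{\tilde F}\sup_FE\,\ell(\sqrt n\,\|\tilde F-F\|_\infty)\to E\,\ell(\sqrt V\,\|B\|_\infty),$$
where $B$ is the standard Brownian bridge. The information content is therefore $1/V$.

Indeed, the lower bound is Theorem 3.1 with $P_0$ uniform and $\mathcal F$ the half-lines. For the upper bound, the map $x\mapsto F(x)$ almost surely preserves order and ties, and it commutes with both estimators. The law of $F(X_1)$ is within $n^{-\gamma}$ of the uniform law in Kolmogorov distance. Apply Theorem 3.1 with $\rho_n=\max(n^{-\gamma},n^{-1/4})$.

## 4. MATHEMATICAL JUSTIFICATION: THE USUAL AND THE SEQUENTIAL BOOTSTRAP

Draw labels independently and uniformly, and let $W$ record the first $N$ draws. We allow $N$ to be any function of the label sequence such that
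$$N-cn=O_p(\sqrt n) \tag{4.1}$$
for a constant $c>0$. The usual bootstrap has $N=n$. The sequential bootstrap with $[n(1-e^{-c})]$ distinct units also satisfies (4.1). Its size is, up to a constant, a sum of independent geometric variables with bounded variances and total mean $cn+O(1)$.

**Lemma 4.1.** Under (4.1), condition (A) holds with $\mu$ the Poisson $(c)$ law.

**Proof:** Fix an integer $t$ with $|t-cn|\le\sqrt n\log n$. First let the $W_i$ be independent with the Poisson $(t/n)$ law $\mu'$. Poisson tail bounds and Bernstein's inequality show that, outside an event of probability smaller than any power of $n$,
$$\max_iW_i\le\log n,\qquad|\sqrt{n_w}-\sqrt{n\mu'(w)}|\le\log n\quad(w\le\log n).$$
Moreover $n\sum_{w>\log n}\mu'(w)\to0$ and $nH^2(\mu',\mu)=O(\log^2n)$. So (2.2) holds with $a=4$ outside that event.

The multiplicities after $t$ draws arise by conditioning on $\sum W_i=t$, an event of probability of order $n^{-1/2}$. A union bound over $t$, together with (4.1), finishes the proof. ∎

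Put $q=e^{-c}$ and $(q)_j=(1-q)(1-q^2)\cdots(1-q^j)$, with $(q)_0=1$.

**Theorem 4.1.** Under (4.1), Theorem 3.1 and its corollary hold with $V_*=1+1/c$ and
$$V_r=\frac1{1-q}+(1-q)^2\sum_{j=2}^r\frac{q^{j-1}(q)_{j-2}^2}{(q)_j}. \tag{4.2}$$
The sequence $V_r$ is strictly increasing, and $\lim_rV_r<V_*$.

**Proof:** The density of $\mu^{*m}$ with respect to $\mu$ is $f_m(w)=m^wq^{m-1}$, for $m\ge0$, with $0^0=1$. Put $\theta=1/q$. The inner product of $f_m$ and $f_{m'}$ in $L_2(\mu)$ is $\theta^{(m-1)(m'-1)}$. The condition $g(0)=0$ is the case $m=0$ of the constraints in (2.4). By Lemma 2.1, $V_r$ is thus the squared norm of the linear functional $f_m\mapsto m$ on the span of $f_0,\dots,f_r$.

Identify $\theta^{m-1/2}f_m$ with the monomial $z^m$. The inner product of a polynomial $p$ with $z^m$ becomes $p(\theta^m)$, and the functional becomes $p\mapsto\theta^{1/2}p'(\theta)$. The monic polynomials
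$$p_j(z)=\prod_{i=0}^{j-1}(z-\theta^i)$$
are therefore orthogonal, with squared norms $p_j(\theta^j)=\theta^{j^2}(q)_j$. (This is a form of the classical orthogonality of the Rogers–Szegő polynomials.) Hence
$$V_r=\theta\sum_{j=1}^r\frac{p_j'(\theta)^2}{\theta^{j^2}(q)_j}.$$
Here $p_1'=1$, and $|p_j'(\theta)|=\theta^{j(j-1)/2}(1-q)(q)_{j-2}$ for $j\ge2$. This gives (4.2).

For the last assertion, let $\psi(w)=\operatorname{Im}(1+i\pi/c)^w$, which belongs to $L_2(\mu)$. For all integers $m\ge0$ we have $\langle\psi,\mu^{*m}\rangle=\sin\pi m=0$, whereas $\langle w\psi,\mu\rangle=-\pi$. For small $\varepsilon>0$, the function $w/c+\varepsilon\psi(w)$ thus meets the constraints for every $r$ and has second moment below $V_*$. ∎

For $c=1$, (4.2) gives
$$V_1\simeq1.582,\quad V_2\simeq1.851,\quad V_3\simeq1.893,\quad V_4\simeq1.904,\quad\lim_rV_r\simeq1.910.$$
Their reciprocals form the table in Section 1. On the second step $V_2=1+1/\sinh1$, and the minimizing weight for a value seen $w\ge1$ times is $1+2^w/(e^2-1)$.

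The resample is thus always worth a positive fraction of $n$ observations for estimation. One may ask whether it can actually be turned into that many independent observations. Let the sample space be $[0,1]$, and define
$$\delta_n(M):=\inf\ \sup_P\ d_{TV}\big(\text{law of }(Z_1,\dots,Z_M),\ P^M\big).$$
The infimum is over all randomized rules producing $Z_1,\dots,Z_M$ from (2.1). The supremum is over all $P$ with atoms of mass at most $n^{-\gamma}$.

**Theorem 4.2.** Assume (4.1), let $\gamma>0$, and put $\beta=\max(\gamma,1)$.

(i) If $M=o(n^{\beta/2})$ and $\limsup M/n<1-q$, then $\delta_n(M)\to0$.

(ii) If $M\ge n^{\beta/2+\eta}$ for some $\eta>0$, then $\delta_n(M)\to1$.

**Proof:** (i) List the resample in random order. With probability tending to one it contains at least $M$ distinct units, and the values of the first $M$ of them are i.i.d. with law $P$. If $\gamma\ge1$, output the first $M$ distinct values. These are the values of those units unless two of them are tied, which has probability at most $M^2n^{-\gamma}$. If $\gamma<1$, output the first $M$ entries. By (A), they come from distinct units except with probability $O(M^2/n)+o(1)$.

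(ii) We may take $M=\lceil n^{\beta/2+\eta}\rceil$. Let $k=\lceil n^{\beta+\eta}\rceil$. Let $P$ have $k$ light atoms of mass $1/(3k)$ and $k$ heavy atoms of mass $2/(3k)$, at independent uniform locations. Let $\mathcal E_P$ be the event that:

- all $Z_i$ are atoms of $P$;
- at least $n^{\eta/2}$ atoms are repeated among the $Z_i$;
- at least three quarters of the repeated atoms are heavy.

Under $P^M$, the numbers of repeated light and heavy atoms have means asymptotic to $M^2/(18k)$ and $4M^2/(18k)$, both of order $n^\eta$. Their variances are at most their means, because multinomial counts are negatively associated. So $P^M(\mathcal E_P)\to1$. We show that, averaged over the locations, $\mathcal E_P$ has probability $o(1)$ under any rule.

We apply Lemma 3.3 with $\lambda_1=n/(3k)\le n^{-\eta}$ and $\lambda_2=2\lambda_1$. For $w\ge1$,
$$Q_\lambda(w)=e^{-\lambda}\lambda\mu(w)\Big(1+\sum_{m\ge2}\frac{(\lambda q)^{m-1}m^w}{m!}\Big).$$
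Since $m\le2^{m-1}$, it follows that $\bar y_2(w)/\bar y_1(w)\to2$ uniformly for $1\le w\le(\eta/2)\log n$. The entries of $\bar y$ with larger $w$ have sum $o(1)$, because each exponential moment of $Q_\lambda$ is bounded for $\lambda\le1$. Use (3.5) and the Lipschitz function (3.11) with $(b_1,b_2)=(-2/3,1/3)$. Uniformly over the nonempty classes with $w\ge1$, we get
$$\Big|\frac{y_2(w)}{y(w)}-\frac23\Big|\le o(1)+\frac{\tilde O_p(1)}{\sqrt{y(w)}}. \tag{4.3}$$

Condition on the resample, the table and the output. The unobserved atoms still have independent uniform locations, so almost surely none is output. Within each observed count class, the heavy atoms form a uniformly random subset of size $y_2(w)$, independently across classes.

Suppose the output repeats $j_w\le y(w)$ atoms of class $w$, and put $j=\sum_wj_w$. The number of heavy atoms among these has conditional variance at most $j$. By (4.3), its conditional mean differs from $2j/3$ by at most
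$$o(j)+\tilde O_p(1)\sum_w\sqrt{j_w}=o(j)+\tilde O_p(\sqrt j),$$
since there are $\tilde O_p(1)$ classes. For $j\ge n^{\eta/2}$, Chebyshev's inequality shows that this number reaches $3j/4$ with probability $o(1)$. ∎

## 5. CONCLUDING REMARKS

For the bootstrap, the figure of $63$ percent has two different ranges of validity when labels are absent. It describes the accuracy of estimation when $\gamma>3/2$ and fails to do so when $\gamma<3/2$. Nearly that many independent observations can be recovered when $\gamma>2$, while no positive fraction can be recovered when $\gamma<2$. Sequential stopping changes neither threshold.

Fisher information does not detect the staircase. Let $\gamma>1$, let the multiplicities be nonrandom, and consider a model $(1+tu)P$ with bounded $u$ and $P(u)=0$. The labelled score at $t=0$ is $\sum_{i\le s}u(X_i)$. By (3.4), it differs from the observable $\sum_{x\in\mathcal D}u(x)$ by a variable of variance $o(n)$. Only $o(n)$ Fisher information is therefore lost with the labels. The loss in Theorem 3.1 comes from not knowing which atoms are the heavier ones.

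The shape of the staircase depends on the duplication law. If $\mu$ has a largest support point $w_0$, the constraints for $m\ge2$ can be met at no cost by choosing $g(2w_0),g(3w_0),\dots$ in turn, so $V_r=1/\alpha$ for all $r$. If $\mu$ is geometric on $\{0,1,\dots\}$, the density of $\mu^{*2}$ with respect to $\mu$ is affine in $w$, and already $V_2=V_*$. The Poisson law of the bootstrap has infinitely many steps.

Two questions remain open. At $\gamma=1$ and $\gamma=1+1/(2r)$, our results only bound the risk between the neighbouring values. Also, $\hat P_r$ adapts to the duplication mechanism but requires the step $r$ to be known, and we have not determined the cost of adapting to $\gamma$.
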